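\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\expect}[1]{\left\langle #1 \right\rangle}
\newcommand{\ints}{\mathbb Z}
\newcommand{\reals}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\m}{\mathbf m}
\DeclareMathOperator{\ldepth}{depth}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The entropy cost of logical depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithmic entropy of an individual state seldom decreases, and its logical depth seldom increases quickly. We show that detailed balance ties these two laws together. Consider a computable Markov jump process with bounded rates and detailed balance, and measure depth by time-bounded algorithmic probability, on a computer that simulates one attempted jump per unit time. Up to small relative changes in the parameters, we determine the least entropy production $\Delta S$ with which such a process can gain depth $D$ at significance $s$ in time $t$. The result requires $s\le D<t$, with $sD/t$ large compared to the model's description length and a logarithmic term. For $s\ll D\ll t$, the minimum is approximately $4sD/t$. A biased random walk with scrambled labels attains the entire tradeoff, on a computer that accesses it as a black box. Without detailed balance, the same construction gains depth at nearly full speed while producing only logarithmic entropy.
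\end{abstract}

\maketitle

\section{Introduction}

Two general laws restrict how the information in a physical state can change. The second law of thermodynamics says that entropy is unlikely to fall. Bennett's \textbf{slow growth law} \cite{bennett1988} says that \textbf{logical depth}, the time needed to generate the state by a plausible computation, is unlikely to rise faster than the clock. Neither law prevents a system from building an elaborate structure at full speed while producing almost no entropy.

Ebtekar and Hutter \cite{ebtekar} formulate thermodynamics in terms of G\'acs' \textbf{algorithmic entropy} \cite{gacs1994}. Like depth, it is a function of individual states. For computable measure-preserving Markov processes, they prove that its change $\Delta S$ is nonnegative up to logarithmic fluctuations, whether or not detailed balance holds. They close by asking how this law interacts with slow growth, and whether the uncertainty relations and speed limits of stochastic thermodynamics have algorithmic versions. We take up both questions in the following form: \emph{how far can the lower bound on $\Delta S$ be raised, for a trajectory that creates depth?}

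Depth is measured at a \textbf{significance level} $s$, which specifies how much luck a fast computation may rely on. Informally, a trajectory \emph{gains depth $D$ at significance $s$} if its final state remains harder to generate than its initial state, even after we grant the generator $D$ more units of time and a factor $e^s$ more luck.

Our setting is a computable jump process with bounded rates. Its duration $t$ is counted in attempted jumps, and the computer that defines depth can simulate one of these per unit time. Under detailed balance, we prove that gaining depth $D$ at significance $s$ requires, except with small probability,
\begin{equation}
\label{eq:headline}
\Delta S \gtrsim \frac{4sD}{t}\qquad(s\ll D\ll t).
\end{equation}
Here, $sD/t$ must be large compared to the description length of the model and to a logarithmic term. No ensemble is specified, and the system need not contain anything recognizable as a computer.

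Inequality \eqref{eq:headline} is one limit of a sharp tradeoff that covers the range $s\le D<t$, under the same proviso. Theorem~\ref{thm:main} gives the lower bound, and Theorem~\ref{thm:tight} attains it. Theorem~\ref{thm:ballistic} shows that detailed balance is essential: in the full generality of Ref.~\cite{ebtekar}, depth nearly $t$ at significance nearly $t$ can be gained with $\Delta S=O(\ln t)$. Both examples use a universal computer with black-box access to the process. Thus, they limit what can be proved for all computers that simulate the dynamics. We do not claim optimality for any particular Turing machine.

\emph{Article outline.} Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:theory} proves a fluctuation inequality that compares any process with detailed balance to a biased random walk, and derives the lower bound from it. Section~\ref{sec:applications} presents the two examples, and extends the bound to the output of a device. Section~\ref{sec:discussion} lists what remains open. The appendices supply a weighted norm inequality and a method for hiding a Markov chain from a computer.

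\section{Background}
\label{sec:background}

Bennett \cite{bennett1988} introduced logical depth to distinguish organized objects from both trivial and random ones, and compared several definitions. We use the one based on time-bounded algorithmic probability, which is also adopted by Li and Vit\'anyi \cite[\S7.7]{li2019}. The gap between time-bounded and unbounded complexity was studied further by Antunes \emph{et al.}~\cite{antunes2006}.

Depth has no fixed price in entropy, since a reversible computer can run with very little dissipation. Bennett's \textbf{Brownian computer} \cite{bennett1982} drifts along a chain of logical states, and completes $D$ steps in time $t$ while producing entropy of order $D^2/t$. Other links between depth and thermodynamics address different questions. Lloyd and Pagels \cite{lloyd1988} define a separate notion of depth through the entropy of histories, while Xu and Li \cite{xu2025} assign energy costs to logically irreversible computations.

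The closest rigorous results concern \emph{distance}. The bound of Varopoulos and Carne \cite{varopoulos1985,carne1985} implies that a chain with detailed balance needs entropy of order $D^2/t$ to travel a graph distance $D$. For symmetric random walks on groups, Gou\"ezel, Math\'eus, and Maucourant \cite{gouezel2015} obtained the sharp asymptotic form, which for unit steps reads
\begin{equation}
\label{eq:speedlimit}
\Delta S\ge D\ln\frac{t+D}{t-D}.
\end{equation}
Inequalities of these types appear in stochastic thermodynamics as speed limits for ensembles \cite{shiraishi2018,vo2022}, and have been applied to the progress coordinate of a computer \cite{tanabe2026}.

A bound on distance does not settle the question of depth. It guarantees a short path to the final state, but a generator may need a great deal of luck to guess that path. Distance therefore controls depth only at significance levels large enough to pay for the whole path. We recover the formula \eqref{eq:speedlimit} at this end of our tradeoff, and determine what replaces it at smaller significance levels.

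For smaller $s$, the relevant precedent is the parabolic bound on current fluctuations of Gingrich, Horowitz, Perunov, and England \cite{gingrich2016}, along with its first-passage version \cite{gingrich2017}. The constant $4$ in \eqref{eq:headline} is the same as theirs. Pietzonka, Barato, and Seifert \cite{pietzonka2016} sharpened that bound by comparison with a biased walk. These results describe a chosen current in a steady state. Depth instead concerns the probability of reaching one particular state early, starting from an arbitrary individual state.

Kolchinsky \cite{kolchinsky2023} also asked for algorithmic analogues of uncertainty relations and speed limits. His bound, like those of Ebtekar and Hutter, involves only complexities without time bounds. We know of no earlier lower bound on algorithmic entropy production in terms of logical depth and its significance level.

\section{Preliminaries}
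\label{sec:prelim}

We write $\ints^+$ and $\reals^+$ for the nonnegative integers and reals. Entropies and significance levels are in nats. The prefix complexity $K$ is in bits, and is defined by a fixed reference machine. Constants in $O(\cdot)$ depend only on that machine, unless stated otherwise. Probabilities and expectations for a process started at $x$ are denoted by $\Pr_x$ and $\expect{\cdot}_x$.

\subsection{Jump processes}

Let $\X$ be a set of binary strings, and let $M(y,x)$ be the probability that one \textbf{update} takes $x\in\X$ to $y\in\X$. The matrix $M$ acts on measures $\nu$ and functions $f$ by
\[
M\nu(y):=\sum_x M(y,x)\nu(x),\qquad M^*f(x):=\sum_y M(y,x)f(y).
\]
We fix a positive measure $\pi$, not necessarily normalizable, with $M\pi=\pi$. The process $(X_t)$ performs an update at each ring of a rate-one Poisson clock, so its transition matrix is
\[
P_t:=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}M^k.
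\]
An update may leave the state unchanged. After rescaling time, every time-homogeneous jump process with bounded exit rates has this form.

The process satisfies \textbf{detailed balance} if $M(y,x)\pi(x)=M(x,y)\pi(y)$ for all $x,y$. In that case, $M\nu=\pi M^*(\nu/\pi)$. When reservoirs are included in the state, as in Ref.~\cite{ebtekar}, this condition becomes local detailed balance. It therefore allows devices powered by differences in temperature or chemical potential.

\subsection{Algorithmic entropy and logical depth}

Consider a prefix machine $U$ equipped with a measure of running time. For $T\in\ints^+$, let $\m_T(x)$ be the probability that $U$, reading its program from fair coin tosses, halts with output $x$ within $T$ time units. Let $\m:=\lim_T\m_T$. Define
\[
S(x):=\ln\frac{\pi(x)}{\m(x)},\qquad
d_T(x):=\ln\frac{\m(x)}{\m_T(x)},\qquad
\ldepth_s(x):=\inf\{T\in\ints^+:d_T(x)\le s\}.
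\]
We call $S$ the \textbf{algorithmic entropy}, $d_T$ the \textbf{depth gap}, and $\ldepth_s$ the \textbf{logical depth} at significance $s$. The \textbf{entropy production} over a duration $t$ is $\Delta S:=S(X_t)-S(X_0)$.

For an integer $\kappa\ge1$, we say that the process and the computer form a \textbf{model of size $\kappa$} if:
\begin{enumerate}
\item[(A1)] A program of at most $\kappa$ bits decides $\X$, and computes $\pi$, $M$, and $(T,x)\mapsto\m_T(x)$.
\item[(A2)] The computer is universal: $\m(x)\ge e^{-\kappa}2^{-K(x)}$ for all $x$.
\item[(A3)] The computer simulates one update per time unit: for all $T,k\in\ints^+$,
\[
M^k\m_T\le e^\kappa(k+1)^2\,\m_{T+k}\quad\text{on }\X.
\]
\end{enumerate}
Condition (A3) holds when $U$ can pass the output of any program to a fixed routine that samples $k$ updates in $k$ time units. The factor $(k+1)^2$ pays for writing down $k$. Some condition of this kind is needed to compare physical time with computer time.

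A \textbf{semimeasure} is a nonnegative function whose sum is at most $1$. The coding theorem \cite[\S4.3]{li2019} states that a semimeasure $\mu$, lower semicomputed by a program $p$, satisfies $\mu(x)\le2^{K(p)-K(x)+O(1)}$. By (A2),
\begin{equation}
\label{eq:coding}
\mu\le e^{O(\kappa+K(p))}\,\m.
\end{equation}
Applying the coding theorem to $\m$ itself gives $\ln(1/\m(x))=K(x)\ln2+O(\kappa)$. Hence, up to $O(\kappa)$ and a change of units, $S$ is the entropy used in Ref.~\cite{ebtekar}. Their second law, a form of Levin's randomness conservation \cite{levin1984}, reads
\begin{equation}
\label{eq:secondlaw}
\expect{e^{-\Delta S}}_x\le e^{O(\kappa+K(t))}
\end{equation}
for rational $t$. It follows by applying \eqref{eq:coding} to $\mu:=\pi P_t^*(\m/\pi)$.

Ref.~\cite{ebtekar} describes depth in terms of nearly shortest programs. A program of length at most $K(x)+s/\ln2$ that outputs $x$ within time $T$ gives $d_T(x)\le s+O(\kappa)$. Thus, states that are deep in our sense are also deep in that sense, at a slightly lower significance. We make no claim about the converse.

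\subsection{The biased random walk}
\label{sec:walk}

Consider a walk on $\ints$ whose updates are $\pm1$ with probabilities $(1\pm v)/2$, where $0\le v<1$. Its entropy production per unit time, and the cumulant generating function of one update, are
\[
\sigma(v):=v\ln\frac{1+v}{1-v},\qquad \psi_v(\gamma):=\ln(\cosh\gamma+v\sinh\gamma).
\]
The function $\sigma$ is a convex increasing bijection from $[0,1)$ to $\reals^+$, with $\sigma(v)\ge2v^2$.

In time $t$, the walk travels a distance of about $vt$. To cover this distance in only $D$ updates, where $vt\le D\le t$, it needs the atypical velocity $u:=vt/D$. The large deviation exponent of this event is
\begin{equation}
\label{eq:R}
R(t,v,D):=\sup_{\gamma\ge0}\,\{\gamma vt-D\psi_v(\gamma)\}
=D\left(\frac{1+u}{2}\ln\frac{1+u}{1+v}+\frac{1-u}{2}\ln\frac{1-u}{1-v}\right).
\end{equation}
The relative entropy in parentheses is at most $\ln2$, and its second derivative in $u$ is $1/(1-u^2)$. Therefore,
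\begin{equation}
\label{eq:Rbounds}
\frac{v^2(t-D)^2}{2D}\le R(t,v,D)\le\frac{v^2(t-D)^2}{2D(1-u^2)}.
\end{equation}

We will often charge $\beta$ nats of significance for each unit of time. For $\beta\ge0$, let $\gamma\ge0$ solve $\psi_v(\gamma)=\beta$, and define $G_\beta:\reals^+\to\reals^+$ by
\[
G_\beta(\sigma(v)):=v\gamma.
\]

\begin{lemma}
\label{lem:G}
The function $G_\beta(z)$ is concave and nondecreasing in each of $\beta$ and $z$. It vanishes when either is zero, and is smooth when both are positive. Writing $\gamma_0:=\arcosh e^\beta$, we have
\begin{gather}
G_\beta(z)\le\min\left\{\beta,\ \gamma_0\sqrt{z/2}\right\},\qquad\gamma_0^2\le\beta(2+\beta),\label{eq:Gbounds}\\
tG_\beta(\sigma(v))\le R(t,v,D)+\beta D.\label{eq:Gdual}
\end{gather}
\end{lemma}

\begin{proof}
On $\reals^+$, the function $\psi_v$ is convex and increasing, with $\psi_v(0)=0$. Hence, $\gamma$ is concave and increasing in $\beta$. For fixed $\beta>0$, implicit differentiation shows that $\gamma$ decreases with $v$, so that $\gamma\le\gamma_0$, and that
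\[
\frac{d(v\gamma)}{dv}=\gamma-\frac{v\tanh\gamma}{v+\tanh\gamma}.
\]
The right-hand side is nonnegative, increasing in $\gamma$, and decreasing in $v$. Thus, $v\gamma$ is concave and nondecreasing in $v$. Composing with the concave increasing function $\sigma^{-1}$ gives the same properties in $z$. Smoothness follows from the implicit function theorem.

Jensen's inequality gives $v\gamma\le\psi_v(\gamma)=\beta$. The other bounds in \eqref{eq:Gbounds} follow from $\sigma(v)\ge2v^2$ and $\ln\cosh\gamma_0\ge\sqrt{1+\gamma_0^2}-1$. Finally, \eqref{eq:Gdual} follows by using this $\gamma$ in the supremum \eqref{eq:R}.
\end{proof}

In particular, $G_\beta(z)$ is subadditive in each variable.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{A joint fluctuation inequality}

Suppose that a measure $\nu$ grows by at most a factor $e^\beta$ under one update. The main example is algorithmic probability with a penalty of $\beta$ per unit of running time, for which $\ln(\m/\nu)$ measures a combination of time and significance. The following theorem bounds the joint fluctuations of this quantity and the entropy production.

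\begin{theorem}[Comparison with biased walks]
\label{thm:ift}
Consider a model of size $\kappa$ with detailed balance. Let $\beta>0$ and $t,\eta,\zeta,\omega\ge0$ satisfy $0<\eta+\zeta\le1$ and
\begin{equation}
\label{eq:omega}
\cosh\bigl(|1-2\eta-\zeta|\,a+\zeta b\bigr)\le(1+\omega)\cosh a
\quad\text{whenever }a,b\ge0,\ \cosh b=e^\beta\cosh a.
\end{equation}
Let $\nu:\X\to\reals^+$ and $F:\X\to\reals$ satisfy $M\nu\le e^\beta\nu$ and $\nu\le e^{-F}\m$. Suppose a program $p$ computes $t,\eta,\zeta,\omega$, and lower semicomputes $\nu$ and $F$. Then, for all $x$ with $\nu(x)>0$,
\begin{equation}
\label{eq:ift}
\expect{e^{\zeta F(X_t)-\eta\Delta S}}_x
\le\left(\frac{\m(x)}{\nu(x)}\right)^{\zeta}e^{\omega t+O(\kappa+K(p))}.
\end{equation}
\end{theorem}

\begin{proof}
Since $M\nu\le e^\beta\nu$, the process never leaves the set $\{\nu>0\}$. This set is computably enumerable, and we restrict all functions to it. Let
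\[
q:=\frac1{\eta+\zeta},\qquad\theta:=q\zeta,\qquad w:=\frac\nu\pi,\qquad f:=e^{\zeta F-\eta S}.
\]
Detailed balance gives $M^*w\le e^\beta w$. Since $q\eta=1-\theta$,
\[
\pi w^\theta f^q=(\nu e^F)^\theta\,\m^{1-\theta}\le\m.
\]
By Lemma~\ref{lem:norm} in Appendix~\ref{sec:apxnorm}, the function $\mu:=e^{-q\omega t}\pi w^\theta(P_t^*f)^q$ is therefore a semimeasure. It is lower semicomputable, because $w$, $f$, and $P_t$ are. Applying \eqref{eq:coding} and taking $q$'th roots, where $q\ge1$, yields
\[
P_t^*f(x)\le e^{\omega t+O(\kappa+K(p))}\left(\frac{\m(x)}{\nu(x)}\right)^\zeta e^{-\eta S(x)}.
\]
Multiplying by $e^{\eta S(x)}$ gives \eqref{eq:ift}.
\end{proof}

The choice $\eta=1$, $\zeta=\omega=0$, $\nu=\pi$, and $F=-S$ recovers \eqref{eq:secondlaw}. To interpret \eqref{eq:omega} when $2\eta+\zeta\le1$, set $v:=\tanh a$ and $\gamma:=b-a$. Then $\psi_v(\gamma)=\beta$, and
\begin{equation}
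\label{eq:walkform}
\frac{\cosh\bigl((1-2\eta-\zeta)a+\zeta b\bigr)}{\cosh a}=\cosh\chi+v\sinh\chi,\qquad\chi:=\zeta\gamma-2\eta a.
\end{equation}
This is the moment generating function for one update of a biased walk, whose forward steps raise $F$ by $\gamma$ and $S$ by $2a$. Thus, any growth rate $\omega$ that works for all biased walks works for all processes with detailed balance.

\subsection{Trading time for significance}

Next, we convert Theorem~\ref{thm:ift} into a statement about depth. At any chosen price $\beta$, a generator can keep up with the process by spending a limited combination of extra time $k$ and extra significance $j$.

\begin{lemma}
\label{lem:step}
Fix $B\ge1$, on which the implied constant may depend. Consider a model of size $\kappa$ with detailed balance. Let $\ell\ge\kappa$ be an integer, and let $\tau\ge1$ be a ratio of two positive integers no larger than $e^\ell$. From any initial state $x$, with probability at least $1-e^{-2\ell}$, the following holds simultaneously for all $\beta\in(0,B]$ and all integers $T,r\in[0,e^{2\ell}]$ and $E\in[\ell,e^{2\ell}]$.

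If $d_T(x)\le r$ and $S(X_\tau)-S(x)\le E$, then there exist $j,k\in\ints^+$ with
\begin{equation}
\label{eq:step}
d_{T+k}(X_\tau)\le r+j,\qquad
j+\beta k\le\tau G_\beta(E/\tau)+O\bigl(\ell+\sqrt{\beta\tau\ell}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $T,r,E$ with $d_T(x)\le r$, and a multiple $\beta'$ of $1/\tau$ in $[2/\tau,\,B+2]$. Define
\begin{align*}
\nu&:=\sum_{k\ge0}e^{-\beta'k}M^k\min\{e^r\m_T,\,\m\},\\
F_0(y)&:=\min_{k\in\ints^+}\bigl\{(\beta'-1/\tau)k+\max\{d_{T+k}(y)-r,\,0\}\bigr\}.
\end{align*}
Then $M\nu\le e^{\beta'}\nu$ and $\nu(x)\ge\m(x)$. Both functions are lower semicomputable. For $F_0$, this is because each $d_{T+k}$ is lower semicomputable, and only finitely many $k$ matter below any given threshold.

By (A3), together with its limit as $T\to\infty$,
\[
\nu\le e^\kappa\sum_{k\ge0}(k+1)^2e^{-\beta'k}\min\{e^r\m_{T+k},\,\m\}
\le e^{\kappa-F_0}\,\m\sum_{k\ge0}(k+1)^2e^{-k/\tau}.
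\]
The last sum is at most $16\tau^3$. Hence, $F:=F_0-\kappa-\ln(16\tau^3)$ satisfies $\nu\le e^{-F}\m$.

Let $\lambda\ge0$ be the derivative of $G_{\beta'}$ at $E/\tau$. With $\gamma_0:=\arcosh e^{\beta'}$, set
\[
\zeta:=\frac1{1+\gamma_0+2\gamma_0\sqrt{\tau/\ell}},\qquad
\eta:=\lambda\zeta,\qquad
\omega:=\zeta\bigl(G_{\beta'}(E/\tau)-\lambda E/\tau\bigr)+\zeta^2\gamma_0^2.
\]
Concavity and \eqref{eq:Gbounds} give $\lambda\le(\tau/E)G_{\beta'}(E/\tau)\le\gamma_0\sqrt{\tau/\ell}$. Therefore, $\omega\ge0$ and $2\eta+\zeta\le1$.

We verify \eqref{eq:omega} at the price $\beta'$, using the notation of \eqref{eq:walkform}. If $\chi\le0$, then $0\le a+\chi\le a$, so the ratio in \eqref{eq:walkform} is at most $1$. Otherwise, $0<\chi\le\zeta\gamma_0\le1$, and
\[
\cosh\chi+v\sinh\chi-1\le v\chi+\chi^2
\le\zeta\bigl(G_{\beta'}(\sigma(v))-\lambda\sigma(v)\bigr)+\zeta^2\gamma_0^2\le\omega.
\]
The last step holds because a concave function lies below its tangent.

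All of these data have a program of length $O(\ell)$. Apply Theorem~\ref{thm:ift} with duration $\tau$, then Markov's inequality, and then a union bound over the $e^{O(\ell)}$ choices of $(T,r,E,\beta')$. With probability at least $1-e^{-2\ell}$, every choice satisfies
\[
F(X_\tau)\le\tau G_{\beta'}(E/\tau)+\lambda\bigl(S(X_\tau)-S(x)-E\bigr)+\zeta\gamma_0^2\tau+O(\ell/\zeta).
\]
If $S(X_\tau)-S(x)\le E$, then since $\gamma_0^2=O(\beta')$,
\[
F_0(X_\tau)\le\tau G_{\beta'}(E/\tau)+O\bigl(\ell+\sqrt{\beta'\tau\ell}\bigr).
\]

Finally, given $\beta$, choose $\beta'$ between $\beta+1/\tau$ and $\beta+2/\tau$. Subadditivity and \eqref{eq:Gbounds} give $\tau G_{\beta'}\le\tau G_\beta+2$. To obtain \eqref{eq:step}, let $k$ attain the minimum in $F_0(X_\tau)$, and let $j:=\lceil\max\{d_{T+k}(X_\tau)-r,\,0\}\rceil$.
\end{proof}

\subsection{Refining the slow growth law}

Lemma~\ref{lem:step} bounds only a weighted sum of time and significance, whereas depth requires a bound on each. To get both, we cut the trajectory into pieces and adjust the price between them: time becomes more expensive whenever too much of it has been spent. This idea comes from Blackwell's approachability theorem \cite{blackwell1956}, and the potential function below is of a kind used in online learning \cite{cesabianchi2006}.

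\begin{theorem}[Thermodynamic slow growth law]
\label{thm:main}
For every $\varepsilon>0$, there is a constant $C$ with the following property. Consider a model of size $\kappa$ with detailed balance. Let $D<t$ be positive integers, $T_0,s_0\in\ints^+$, and $0<\delta<1$. Write
\[
\ell:=\left\lceil\kappa+\ln\frac{t+T_0+s_0}{\delta}\right\rceil.
\]
Suppose that $0<v\le D/t$ and
\begin{equation}
\label{eq:hyp}
\max\{R(t,v,D),\ C\ell t/D\}\le s\le D.
\end{equation}
Then, from every state $x$ with $\ldepth_{s_0}(x)\le T_0$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\ldepth_{s_0+(1+\varepsilon)s}(X_t)>T_0+(1+\varepsilon)D
\quad\Longrightarrow\quad
\Delta S>t\sigma(v).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat $\varepsilon\le1/4$, and to prove \eqref{eq:main} with $4\varepsilon$ in place of $\varepsilon$. Implied constants may depend on $\varepsilon$. We will choose a large integer $N$, and then $C$ much larger than $N$. Note that \eqref{eq:hyp} gives $C\ell\le sD/t\le t$.

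\emph{The good event.} Cut $[0,t]$ into $N$ intervals of length $\tau:=t/N$, with entropy productions $\Delta S_1,\ldots,\Delta S_N$. On each interval, we require the conclusion of Lemma~\ref{lem:step} with $B:=1/\varepsilon$. We also require $\Delta S_i\ge-O(\ell)$, which by \eqref{eq:secondlaw} fails with probability at most $e^{-2\ell}$. By the Markov property, the total probability of failure is at most $2Ne^{-2\ell}\le\delta$.

Fix a trajectory in this event for which $\Delta S\le t\sigma(v)$. Let $E_i:=\max\{\lceil\Delta S_i\rceil,\,\ell\}$. Then,
\begin{equation}
\label{eq:sumE}
\sum_iE_i\le t\sigma(v)+O(N\ell).
\end{equation}
Since $v\le1-1/t$, we have $\sigma(v)\le\ln(2t)$, and hence $E_i\le e^{2\ell}$.

\emph{The budgets.} For $\rho\in[0,1)$, define
\[
\beta(\rho):=\frac{\rho s}{(1-\rho)D},\qquad
g_i(\rho):=\frac{1-\rho}{s}\,\tau G_{\beta(\rho)}(E_i/\tau),\qquad
\bar g_i:=2g_i(1/2).
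\]
Each $g_i$ is nonnegative and concave, since the perspective of a concave function is concave. On the interval $J:=[\varepsilon,1-\varepsilon]$, it follows that $g_i\le\bar g_i$ and $|g_i'|\le\bar g_i/\varepsilon$.

For $\rho\in J$, we have $\beta(\rho)\le s/(\varepsilon D)\le B$. By \eqref{eq:sumE}, along with concavity and subadditivity in Lemma~\ref{lem:G},
\begin{equation}
\label{eq:sumg}
\sum_ig_i(\rho)
\le\frac{1-\rho}{s}\Bigl(tG_{\beta(\rho)}(\sigma(v))+tG_{\beta(\rho)}\bigl(O(N\ell/t)\bigr)\Bigr)
\le1+O\bigl(\sqrt{N/C}\bigr).
\end{equation}
Here, \eqref{eq:Gdual} and $R\le s$ bound the first term by $1$, while \eqref{eq:Gbounds} bounds the second.

Each individual budget $\bar g_i=(\tau/s)G_{s/D}(E_i/\tau)$ is small. If $D\ge t/2$, then \eqref{eq:Gbounds} gives $\bar g_i\le\tau/D\le2/N$. If $D<t/2$, then $\sigma(v)\le3v^2$, and \eqref{eq:Rbounds} gives $s\ge v^2t^2/(8D)$. Hence, $E_i=O(sD/t)$ by \eqref{eq:sumE}, and $\bar g_i=O(N^{-1/2})$ by \eqref{eq:Gbounds}. In either case, \eqref{eq:sumg} implies
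\begin{equation}
\label{eq:squares}
\sum_i\bar g_i^2=O(N^{-1/2}).
\end{equation}

\emph{Choosing the prices.} Starting from $T_0$ and $r_0:=s_0$, we construct nondecreasing integers $T_i,r_i\le e^{2\ell}$ with $d_{T_i}(X_{i\tau})\le r_i$. For $\rho\in J$, define
\[
\Psi_i(\rho):=\rho\,\frac{T_i-T_0}{D}+(1-\rho)\,\frac{r_i-s_0}{s}+\sum_{n>i}g_n(\rho)-\varepsilon\rho^2.
\]
Given $T_{i-1}$ and $r_{i-1}$, let $\rho_i$ maximize $\Psi_{i-1}$ on $J$. Lemma~\ref{lem:step}, applied to the $i$'th interval at the price $\beta(\rho_i)$, supplies increments $k_i,j_i\ge0$ with
\begin{equation}
\label{eq:increments}
\rho_i\frac{k_i}{D}+(1-\rho_i)\frac{j_i}{s}\le g_i(\rho_i)+\xi,\qquad\xi=O(C^{-1/2}).
\end{equation}
Set $T_i:=T_{i-1}+k_i$ and $r_i:=r_{i-1}+j_i$.

By \eqref{eq:increments}, both $k_i/D$ and $j_i/s$ lie in $[0,(\bar g_i+\xi)/\varepsilon]$. Therefore,
\[
\Psi_i(\rho_i)\le\Psi_{i-1}(\rho_i)+\xi,\qquad
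\bigl|\Psi_i'(\rho_i)-\Psi_{i-1}'(\rho_i)\bigr|\le2(\bar g_i+\xi)/\varepsilon.
\]
The choice of $\rho_i$ ensures that $\Psi_{i-1}'(\rho_i)(\rho-\rho_i)\le0$ for all $\rho\in J$. Since $\Psi_i(\rho)+\varepsilon\rho^2$ is concave,
\begin{align*}
\Psi_i(\rho)
&\le\Psi_i(\rho_i)+\Psi_i'(\rho_i)(\rho-\rho_i)-\varepsilon(\rho-\rho_i)^2\\
&\le\max_J\Psi_{i-1}+\xi+(\bar g_i+\xi)^2/\varepsilon^3.
\end{align*}
Summing these increases, and using \eqref{eq:sumg} and \eqref{eq:squares}, we find
\[
\max_J\Psi_i\le1+O(N^{-1/2})+O(NC^{-1/2}).
\]
Choose $N$, and then $C$, to make this at most $1+\varepsilon$. Evaluating $\Psi_i$ at the two endpoints of $J$ gives
\[
\max\left\{\frac{T_i-T_0}{D},\ \frac{r_i-s_0}{s}\right\}\le\frac{1+2\varepsilon}{1-\varepsilon}\le1+4\varepsilon.
\]
In particular, $T_i,r_i\le e^{2\ell}$, so the construction can continue. At $i=N$, we conclude that $\ldepth_{s_0+(1+4\varepsilon)s}(X_t)\le T_0+(1+4\varepsilon)D$.
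\end{proof}

Since relative entropy is jointly convex and $R(t,0,D)=0$, the exponent $R$ is nondecreasing in $v$. The strongest conclusion therefore comes from
\begin{equation}
\label{eq:star}
v^*:=\max\{v\le D/t:R(t,v,D)\le s\},\qquad\Sigma^*(t,D,s):=t\sigma(v^*).
\end{equation}
Once $s\ge D\ln\frac{2t}{t+D}$, we have $v^*=D/t$, and $\Sigma^*$ equals the right-hand side of \eqref{eq:speedlimit}. For smaller $s$, an explicit estimate is convenient.

\begin{corollary}[Uncertainty relation for depth]
\label{cor:tur}
In the setting of Theorem~\ref{thm:main}, let $C\ell t/D\le s\le D$. With probability at least $1-\delta$, the gain in depth on the left of \eqref{eq:main} implies
\[
t\,\Delta S>\frac{4sD}{(1-D/t)^2+2s/D}.
\]
\end{corollary}

\begin{proof}
Take $v:=uD/t$, where $u>0$ is given by $u^2:=2s/\bigl(D(1-D/t)^2+2s\bigr)$. Then \eqref{eq:Rbounds} gives $R(t,v,D)\le s$. Apply Theorem~\ref{thm:main}, and use $\sigma(v)\ge2v^2$.
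\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{An encrypted random walk}

An ordinary biased walk creates little depth, since a computer can simply print its likely position. To prevent this, we represent each position by a large cell of states, and scramble their labels. The computer can still run the walk, but cannot tell whether it is making progress. Its only way to arrive early is to be lucky.

\begin{theorem}[Optimality]
\label{thm:tight}
For every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $0<L<t\le A$ be integers and $0<\delta<1$. Write $v:=L/t$ and $\ell:=\ln(A/\delta)$, and suppose that $v^2t\ge C\ell$. Then, there is a finite-state model of size $O(\ell)$, with $\pi=1$ and $M$ symmetric, and a state $x$ with $\ldepth_{O(\ell)}(x)=O(1)$, from which the following all hold with probability at least $1-\delta$:
\begin{align}
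\Delta S&\le(1+\varepsilon)\,t\sigma(v),\label{eq:tight1}\\
\ldepth_{(1-\varepsilon)R(t,v,D)-O(\ell)}(X_t)&>(1-\varepsilon)D\qquad\text{for all }D\in[vt,t],\label{eq:tight2}\\
\ldepth_{A-O(\ell)}(X_t)&>(1-\varepsilon)vt.\label{eq:tight3}
\end{align}
\end{theorem}

\begin{proof}
Let $H$ be the walk of bias $v$ on $\{-2t,\ldots,2t\}$, which stays in place when it would step outside. It satisfies detailed balance with respect to $n_i:=(t+L)^{2t+i}(t-L)^{2t-i}$. Apply Lemma~\ref{lem:hide} in Appendix~\ref{sec:apxhide}, with failure probability $\delta/2$. Let $Z_t$ be the hidden position at time $t$.

The walk reaches the boundary with probability at most $e^{-t/3}$, since doing so takes $2t$ updates. Without the boundary, $\expect{e^{\gamma(Z_t-vt)}}\le e^{t\gamma^2}$ for $|\gamma|\le1$. Hence, $|Z_t-vt|\le\varepsilon vt/2$, except with probability at most $e^{-t/3}+2e^{-\varepsilon^2v^2t/16}\le\delta/2$.

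In this event, \eqref{eq:hide2} gives $\Delta S\le(1+\varepsilon/2)t\sigma(v)+O(\ell)$. This implies \eqref{eq:tight1}, because $t\sigma(v)\ge2C\ell$.

For $k\le(1-\varepsilon)D$, Chernoff's bound and \eqref{eq:R} give
\[
H^k(Z_t,0)\le\inf_{\gamma\ge0}e^{-\gamma Z_t+k\psi_v(\gamma)}\le e^{-(1-\varepsilon)R(t,v,D)}.
\]
Since $R\le t\le A$, \eqref{eq:tight2} follows from \eqref{eq:hide3}. For $k\le(1-\varepsilon)vt$, we have $H^k(Z_t,0)=0$, which likewise gives \eqref{eq:tight3}.

These conclusions and \eqref{eq:hide1} hold together with probability at least $1-\delta$ when $X_0$ is random. By averaging, they do so from some fixed initial state.
\end{proof}

To see that this matches Theorem~\ref{thm:main}, let $s\le D<t$, with $sD/t$ large compared to $\ln(t/\delta)$. The proof of Corollary~\ref{cor:tur} shows that $(v^*)^2t\ge2sD/(3t)$. We may therefore apply Theorem~\ref{thm:tight} with $A:=t$ and $L:=\lceil v^*t\rceil\le D$. The rounding changes $\sigma$ by a factor $1+O(1/\ln t)$, because $(\ln\sigma)'=O(t/\ln t)$ on $[t^{-1/2},\,1-1/t]$. Use \eqref{eq:tight2} if $v^*<D/t$, and \eqref{eq:tight3} otherwise. In either case, the process gains depth nearly $D$ at significance nearly $s$, while producing entropy at most slightly above $\Sigma^*(t,D,s)$.

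Thus, \eqref{eq:star} is the optimal bound, up to arbitrarily small relative changes in $D$, $s$, and $\Delta S$. In the regime $vt\ll D\ll t$, we have $R\approx v^2t^2/(2D)$ and $\sigma(v)\approx2v^2$, so the constant $4$ in \eqref{eq:headline} cannot be increased.

\subsection{A one-way counter}

Without detailed balance, a process can move in one direction through cells of equal size. This is the stochastic counterpart of a ballistic computer \cite{bennett1982}.

\begin{theorem}[Necessity of detailed balance]
\label{thm:ballistic}
For every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $2\le t\le A$ be integers, $0<\delta<1$, and $\ell:=\ln(A/\delta)$, with $t\ge C\ell$. Then, there is a finite-state model of size $O(\ell)$, with $\pi=1$, and a state $x$ with $\ldepth_{O(\ell)}(x)=O(1)$, from which, with probability at least $1-\delta$,
\[
\Delta S\le O(\ell)\qquad\text{and}\qquad\ldepth_{A-O(\ell)}(X_t)>(1-\varepsilon)t.
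\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hide}, with failure probability $\delta/2$, to the shift $i\mapsto i+1$ modulo $3t$ and the weights $n_i:=1$. With probability at least $1-\delta/2$, the number of updates lies strictly between $(1-\varepsilon)t$ and $2t$. In that event, $H^k(Z_t,0)=0$ for all $k\le(1-\varepsilon)t$. The claims follow from \eqref{eq:hide1}--\eqref{eq:hide3}, after averaging over $X_0$.
\end{proof}

Taking $A:=t$, this process gains depth nearly $t$ at significance nearly $t$, at an entropy cost of $O(\ln(t/\delta))$. Under detailed balance, Corollary~\ref{cor:tur} would demand entropy of order $t$.

\subsection{Devices with deep outputs}

Often, only part of the final state is of interest. Let $\phi$ be a readout map from $\X$ to strings, computed by the program in (A1). Suppose $U$ can apply it within $c$ time units, in the sense that $\m_T(\phi^{-1}(z))\le e^\kappa\m_{T+c}(z)$ for all $T$ and $z$. Define
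\[
\mu(y):=e^{-\kappa}\,\m_T(y)\,\frac{\m(\phi(y))}{\m_{T+c}(\phi(y))},
\]
with $\mu(y):=0$ when $\m_T(y)=0$. This is a lower semicomputable semimeasure, so \eqref{eq:coding} gives
\[
d_{T+c}(\phi(y))\le d_T(y)+O\bigl(\kappa+\ln(T+c+2)\bigr).
\]
A deep output therefore certifies that the whole state is deep, and Theorem~\ref{thm:main} applies. The resulting cost is set by the depth of the output, relative to that of the initial state. Within our assumptions, it cannot be avoided by changing the algorithm, by using randomness, or by uncomputing intermediate results.

\section{Discussion}
\label{sec:discussion}

We asked how much the algorithmic second law can be strengthened for trajectories that create logical depth. Among all measure-preserving models, nearly maximal growth is compatible with logarithmic entropy production. Under detailed balance, and in the range of Theorem~\ref{thm:main}, the optimal lower bound is $\Sigma^*(t,D,s)$. Read in the other direction, this says that a weakly dissipative history can be fast-forwarded. In the regime of \eqref{eq:headline}, a computer can reproduce its outcome in a fraction $\Delta S/(4s)$ of the time, at the expense of a factor $e^s$ in probability.

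Three questions remain open. First, our examples give the computer black-box access to the dynamics. We do not know whether \eqref{eq:headline} is tight on an ordinary Turing machine. Second, Theorem~\ref{thm:main} concerns the total probability of fast programs. To replace this by a single short fast program, one would need a time-efficient form of the coding theorem. Third, we have treated only classical jump processes with bounded, time-independent rates. It would be interesting to know which tradeoff holds for driven systems, and for quantum systems with detailed balance.

\appendix

\section{A weighted norm inequality}
\label{sec:apxnorm}

Differentiating a weighted norm along a semigroup is Davies' method \cite{davies1987}. Our use of symmetrization followed by Jensen's inequality takes after Ledrappier \cite{ledrappier1992} and Gou\"ezel \emph{et al.}~\cite{gouezel2015}. The concavity that we need is an instance of a classical criterion for quasi-arithmetic means \cite[Ch.~III]{hardy1952}. We include its short proof.

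\begin{lemma}
\label{lem:concave}
Let $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2\le1$. Then,
\[
\Gamma(c_1,c_2):=\cosh(\alpha_1\arcosh c_1+\alpha_2\arcosh c_2)
\]
is concave on $[1,\infty)^2$, and nondecreasing in each argument.
\end{lemma}

\begin{proof}
Monotonicity is clear. By continuity, it suffices to prove concavity along lines in $(1,\infty)^2$. Along such a line, let $\varphi_i:=\arcosh c_i$ and $\varphi:=\alpha_1\varphi_1+\alpha_2\varphi_2$. Since $c_i''=0$, we have $\varphi_i''=-(\varphi_i')^2\coth\varphi_i$. By the Cauchy-Schwarz inequality and the concavity of $\tanh$ on $\reals^+$,
\[
(\varphi')^2\le\Bigl(\sum_i\alpha_i\tanh\varphi_i\Bigr)\Bigl(\sum_i\alpha_i(\varphi_i')^2\coth\varphi_i\Bigr)\le-\varphi''\tanh\varphi.
\]
Hence, $\Gamma''=(\varphi')^2\cosh\varphi+\varphi''\sinh\varphi\le0$.
\end{proof}

\begin{lemma}
\label{lem:norm}
Let $M$ satisfy detailed balance, and let $w>0$ satisfy $M^*w\le e^\beta w$. Let $\beta,\eta,\zeta,\omega$ be as in Theorem~\ref{thm:ift}, and set $q:=1/(\eta+\zeta)$ and $\theta:=q\zeta$. Define $\|f\|^q:=\sum_x\pi(x)w(x)^\theta|f(x)|^q$. Then, for every positive $f$ of finite norm,
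\[
\|P_t^*f\|\le e^{\omega t}\|f\|.
\]
\end{lemma}

\begin{proof}
Since $q\ge1$ and $\theta\in[0,1]$, Jensen's inequality and detailed balance give
\[
\|M^*f\|^q\le\sum\pi w^\theta M^*(|f|^q)=\sum\pi|f|^qM^*(w^\theta)\le e^{\theta\beta}\|f\|^q.
\]
Thus, $M^*$ is bounded, and $f_t:=P_t^*f$ is a norm-differentiable curve of positive functions. It satisfies
\[
\frac{d}{dt}\|f_t\|^q=q\sum\pi w^\theta f_t^{q-1}(M^*f_t-f_t).
\]
By Gr\"onwall's inequality and homogeneity, it suffices to prove
\begin{equation}
\label{eq:form}
\sum\pi w^\theta f^{q-1}M^*f\le1+\omega\qquad\text{for all positive }f\text{ with }\|f\|=1.
\end{equation}

Let $\Phi:=w^\theta f^q$. For each pair of states, define
\[
Y_{xy}:=\pi(x)M(y,x)\sqrt{\Phi(x)\Phi(y)},\qquad
a_{xy}:=\frac12\ln\frac{\Phi(x)}{\Phi(y)},\qquad
b_{xy}:=a_{xy}+\ln\frac{w(y)}{w(x)}.
\]
Detailed balance makes $Y$ symmetric, while $a$ and $b$ are antisymmetric. Averaging each pair with its reverse,
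\begin{align*}
\sum_{x,y}Y_{xy}\cosh a_{xy}&=\sum_{x,y}Y_{xy}e^{a_{xy}}=\sum\pi\Phi=1,\\
\sum_{x,y}Y_{xy}\cosh b_{xy}&=\sum_{x,y}Y_{xy}e^{b_{xy}}=\sum\pi\Phi\,\frac{M^*w}{w}\le e^\beta.
\end{align*}
In particular, $\bar Y:=\sum_{x,y}Y_{xy}$ lies in $(0,1]$.

Since $f=\Phi^{\eta+\zeta}w^{-\zeta}$, we have
\[
a_{xy}+\ln\frac{f(y)}{f(x)}=(1-2\eta-\zeta)a_{xy}-\zeta b_{xy}.
\]
Apply Lemma~\ref{lem:concave} with $\alpha_1:=|1-2\eta-\zeta|$ and $\alpha_2:=\zeta$, whose sum is at most $1$. The left-hand side of \eqref{eq:form} equals
\[
\sum_{x,y}Y_{xy}\cosh\bigl((1-2\eta-\zeta)a_{xy}-\zeta b_{xy}\bigr)
\le\sum_{x,y}Y_{xy}\,\Gamma(\cosh a_{xy},\cosh b_{xy})
\le\bar Y\,\Gamma(1/\bar Y,\,e^\beta/\bar Y),
\]
where the last step is Jensen's inequality. Taking $\cosh a=1/\bar Y$ in \eqref{eq:omega} bounds this by $1+\omega$.
\end{proof}

\section{Hiding a Markov chain}
\label{sec:apxhide}

Random labels are a standard tool for black-box lower bounds, as in Shoup's generic groups \cite{shoup1997} and the glued trees of Childs \emph{et al.}~\cite{childs2003}. We additionally choose the labels by exhaustive search. This keeps the model simply describable, so that its entropy agrees with the ordinary algorithmic entropy up to a small error.

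\begin{lemma}
\label{lem:hide}
Let $H$ be a rational stochastic matrix on a finite set of integers $\mathcal L\ni0$, with a stationary measure given by positive integers $n_i$. Let $t,A\ge2$ be integers, and let $z$ encode all of these data. There is a finite-state model of size $O(K(z))$ with $\pi=1$, whose states are partitioned into cells $(V_i)_{i\in\mathcal L}$, such that each update moves between cells according to $H$. If $H$ satisfies detailed balance with respect to $(n_i)$, then $M$ is symmetric.

Let $X_0$ be uniform on $V_0$, and let $Z_t$ index the cell containing $X_t$. For $0<\delta<1$, write $\ell:=K(z)+\ln(t|\mathcal L|/\delta)$. Then, with probability at least $1-\delta$,
\begin{align}
\ldepth_{O(\ell)}(X_0)&=O(1),\label{eq:hide1}\\
\Delta S&\le\ln(n_{Z_t}/n_0)+O(\ell),\label{eq:hide2}\\
d_T(X_t)&\ge-\ln\Bigl(\max_{0\le k\le T}H^k(Z_t,0)+3^{-A}\Bigr)-O(\ell)\qquad\text{for }T=0,\ldots,t.\label{eq:hide3}
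\end{align}
\end{lemma}

\begin{proof}
\emph{The process.} Let $W:=2\cdot3^At^2$. Take disjoint cells of sizes $|V_i|=Wn_i$, with union $V$. For $x\in V_i$ and $y\in V_j$, set
\[
M(y,x):=H(j,i)/|V_j|.
\]
Stationarity of $(n_i)$ makes $M$ doubly stochastic, and detailed balance makes it symmetric. A \textbf{labeling} is an injection of $V$ into the strings of a length $\Lambda$, chosen below. We identify each state with its label.

\emph{The computer.} Start from a fixed prefix machine that can run the reference machine with constant overhead in program length. Give it two additional instructions that act on its output register. \textsc{Reset} writes a uniform element of $V_0$. \textsc{Step} replaces a label $x$ by a sample from $M(\cdot,x)$, and leaves any other string unchanged. Both instructions sample exactly, using fresh input bits that are hidden from the rest of the machine. Each costs one time unit, whereas an ordinary step costs $2^{-A}$ units. Programs may call the instructions adaptively, and may store and modify the results.

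When its main program ends, the machine reads one more bit. On $\mathtt0$, it halts. On $\mathtt1$, it reads an integer $k\ge1$ in a prefix code of length at most $2\log_2k+1$, calls \textsc{Step} $k$ times, and returns to the same decision. Only the calls are charged in this final phase.

Replacing a program's last bit by one more such block, followed by $\mathtt0$, shows that $M^k\m_T\le4k^2\m_{T+k}$ for $k\ge1$. Thus, (A2) and (A3) hold with absolute constants. Moreover, $\m_T(x)$ is a rational number that can be computed exactly from $z$ and the labeling.

\emph{A random labeling.} Choose the labeling uniformly, and stop the computer at time $t$, so that it makes at most $t$ calls. We compare its run with an ideal run, which builds a forest. In the ideal run, \textsc{Reset} creates a root, and \textsc{Step} on a previously returned string creates a child of that string's node. Each new node returns a fresh uniform string of length $\Lambda$. On other strings, \textsc{Step} does nothing. Separately, we attach a uniform element of $V_0$ to each root, and attach to each child an $M$-update of its parent's state.

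Reveal the real labeling only as needed. The two runs can then be coupled to agree, unless one of the following occurs:
\begin{enumerate}
\item Two nodes receive the same state. This has probability at most $t^2/W$.
\item A fresh string equals an earlier argument or result. This has probability at most $2t^2/2^\Lambda$.
\item An argument, or the final output, is a valid label that was not previously returned. This has probability at most $(t+1)|V|/(2^\Lambda-2t)$.
\end{enumerate}
Let $\Lambda$ be the least integer with $2^\Lambda>|V|+2t$ for which these bounds sum to at most $3^{-A}$.

The ideal run does not depend on the attached states. Conditional on that run, a node at distance $k$ from its root has its state in $V_i$ with probability $H^k(i,0)$. Any node created within time $T$ has $k\le T$. Therefore, for $T\le t$, the average of $\m_T(V_i)$ over labelings is at most
\[
p_T(i):=\max_{0\le k\le T}H^k(i,0)+3^{-A}.
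\]

\emph{A fixed labeling.} By Markov's inequality and a union bound, some labeling satisfies
\begin{equation}
\label{eq:goodlabel}
\m_T(V_i)\le2(t+1)|\mathcal L|\,p_T(i)\qquad\text{for all }T\le t,\ i\in\mathcal L.
\end{equation}
This condition is decidable. Choose the lexicographically first such labeling. It is computable from $z$, so (A1) holds with $\kappa=O(K(z))$. Applying \eqref{eq:coding} to the measure that gives each $y\in V_i$ the weight $1/(|\mathcal L||V_i|)$, we obtain
\begin{equation}
\label{eq:mlower}
\m(y)\ge e^{-O(\ell)}/|V_i|\qquad\text{for }y\in V_i.
\end{equation}

The initial state is uniform on $V_0$. Conditional on $Z_t$, the final state is uniform on $V_{Z_t}$. Hence, by Markov's inequality, with probability at least $1-\delta$,
\[
\m(X_0)\le\frac{2}{\delta|V_0|},\qquad
\m_T(X_t)\le\frac{2(t+1)}{\delta}\cdot\frac{\m_T(V_{Z_t})}{|V_{Z_t}|}\quad\text{for all }T\le t.
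\]
A fixed program calls \textsc{Reset} and halts, within some constant time $c$. Thus, $\m_c(X_0)\ge e^{-O(1)}/|V_0|$, and the first bound yields \eqref{eq:hide1}. Combined with \eqref{eq:mlower}, it also yields \eqref{eq:hide2}. The second bound, combined with \eqref{eq:goodlabel} and \eqref{eq:mlower}, yields \eqref{eq:hide3}.
\end{proof}

\end{document}
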